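# Sharp Worst-Case Trade-offs Between Reaching Time, Safety Margin, and Memory in Discrete-Time Reach–Avoid Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A reach-avoid controller should reach its target quickly and with a large safety margin. Tabbara, Badr, and Sibai certify both quantities for the greedy policy of a discounted value function. We determine how far their time guarantee can be improved for deterministic discrete-time systems with finite control sets. Fix a deadline $T$ and suppose that margins are at most $M$. From every state whose best $T$-step margin is at least $\mu$, a deterministic controller must achieve a fraction $\rho$ of that margin. Let $J=\lceil\log(M/\mu)/\log(1/\rho)\rceil$. In the worst case over systems and deadlines, static feedback must exceed the deadline by exactly the factor $J$. Discounting guarantees a factor of at most $J+1$, so it is nearly optimal among static policies. With a fixed number $k$ of internal modes, the optimal factor is asymptotic to $(k!\,J)^{1/k}$ as $J\to\infty$. The number of modes needed for a factor $1+\eta$ is $\Theta(\log(1+\eta J)/\log(1+\eta))$, uniformly in $\eta$ and $J$. Our controllers also work on sound grid abstractions. Our lower bounds hold for scalar integrators with long deadlines.

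## 1 Introduction

Reachability analysis identifies the states from which a control system can reach a target without entering a failure set. Quantitative versions also report how long this takes and how much clearance remains. These objectives conflict, since a narrow passage may be much shorter than a wide detour.

Tabbara, Badr, and Sibai [1] address both objectives with one value function. They compute a sound lower bound $\underline V_\gamma$ on the discounted reach-avoid value. Where this bound is positive, its greedy policy keeps a margin of at least $\underline V_\gamma$ and reaches the target within $\log(\underline V_\gamma/r^*)/\log\gamma$ steps, where $r^*$ is the largest cell-wise lower bound on the reward [1, Proposition 4].

This time can be large. To keep a fraction $\rho$ of the best margin attainable in $T$ steps, one takes $\gamma^T=\rho$. For margins in $[\mu,M]$, the time bound is then about $JT$, where

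$$J:=\left\lceil\frac{\log(M/\mu)}{\log(1/\rho)}\right\rceil .$$

In this paper, we ask whether the factor $J$ comes from the analysis, from discounting, or from feedback itself. We show that it comes from the absence of memory. A static policy cannot tell a trajectory that has just started from one that has already passed a narrow gap, so it sends both on the same detours.

Let $\sigma_k$ be the best factor that controllers with $k$ modes can guarantee over all deadlines and all deterministic systems with finite control sets. Our contributions are the following.

- We prove that $\sigma_1=J$. The worst-case time bound obtained from [1] is therefore within $T$ steps of the best possible for static feedback (Theorem 1).
- We prove that $\sigma_k\le(k!\,J)^{1/k}$, and that this is asymptotically exact for each fixed $k$ as $J\to\infty$ (Theorem 1).
- We determine, up to absolute constants, the least $k$ with $\sigma_k\le1+\eta$, for every $\eta>0$ and every $J$ (Theorem 2).

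For example, keeping 99% of the margin over a range $M/\mu=100$ gives $\sigma_1=459$, while $\sigma_2\le30$ and $\sigma_3\le14$.

## 2 Related Work

Our question comes from quantitative reachability analysis. Our techniques are closer to those used for games on graphs and for data structures. We know of no earlier bounds on $\sigma_k$ other than the one implied by [1] and the elementary ones below.

### 2.1 Reach-avoid value functions and symbolic control

Li et al. [2] introduced the discounted value function used in [1] and showed that smaller discount factors favor faster trajectories. Finite-horizon formulations [3] optimize the margin under a deadline using time-varying feedback, so they need a clock. Symbolic methods [4, 5] minimize reaching time for a fixed constraint set. Running one such controller for each of $J$ margin thresholds meets the deadline with $J$ modes. In contrast, we characterize what is possible with fewer modes.

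### 2.2 Memory in games on graphs

Weinert and Zimmermann [6] and Fijalkow et al. [7] study trade-offs between memory and quality for parity games with costs and for games with counters. Colcombet et al. [8] and Casares and Ohlmann [9] characterize memory through the size of antichains. Our controllers follow their principle of storing only undominated obligations, as do multi-criteria path algorithms (see [10] for hop-constrained paths). Unlike an exact method, we add penalties that leave few obligations undominated.

### 2.3 Other related work

The binomial recursion behind Proposition 2(i) and Lemma 1 is familiar from the transforms of Bentley and Saxe [11] and from checkpointing [12]. The multiscale constructions in Proposition 2(ii) and Lemma 3 were suggested by exponential histograms [13] and q-digests [14]. We use no theorem from these works. In our setting, the binomial recursion gives a lower bound that is too small by a factor of $k$. The adaptive construction in Lemma 2 removes this loss asymptotically.

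## 3 Preliminaries

A *system* has dynamics $x_{t+1}=f(x_t,u_t)$ on $\mathbb R^n$, a finite control set $\mathcal U$, and bounded functions $l$ and $r$. As in [1], the failure set is $\{l\le0\}$ and the target set is $\{r>0\}$. The *margin* of a trajectory $x_0,\dots,x_t$ is

$$\min\{r(x_t),\,l(x_0),\dots,l(x_t)\}.$$

Let $W_T(x)$ be the largest margin of a trajectory that starts at $x$ and has at most $T$ steps. Writing $\Delta(x,u)=\{f(x,u)\}$, we have $W_0=\min\{l,r\}$ and

$$W_{t+1}(x)=\min\Bigl\{l(x),\max\Bigl\{r(x),\max_{u}\min_{x'\in\Delta(x,u)}W_t(x')\Bigr\}\Bigr\}.\tag{1}$$

Fix $0<\mu<M$ and $\rho\in(0,1)$, and define $J$ as above. We consider systems with $r\le M$. We call the elements of $\{1,\dots,J\}$ *levels*. Logarithms are natural unless a base is given.

A *$k$-mode controller* has an internal mode $q_t\in\{1,\dots,k\}$ and acts by

$$q_0=\iota(x_0),\qquad u_t=\pi(x_t,q_t),\qquad q_{t+1}=\nu(x_t,q_t).$$

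The maps $\iota,\pi,\nu$ are arbitrary and may depend on the system and on all parameters. Static feedback is the case $k=1$.

Given a deadline $T\ge1$, a controller has *stretch* $\sigma$ if, from every $x_0$ with $W_T(x_0)\ge\mu$, it produces a trajectory $x_0,\dots,x_t$ with $t\le\sigma T$ and margin at least $\rho W_T(x_0)$. We define $\sigma_k$ as the infimum of all $\sigma$ such that every system and every deadline admit a $k$-mode controller of stretch $\sigma$.

The abstraction of [1] replaces states by grid cells, $\Delta$ by a nondeterministic transition relation, and $l,r$ by cell-wise lower bounds. Recursion (1) then defines a certified margin $\underline W_T$.

Set $\gamma=\rho^{1/T}$. By induction, the $t$-th discounted lower iterate of [1] is at least $\gamma^t\underline W_t$ wherever $\underline W_t>0$. After $T$ or more iterations, Proposition 4 of [1] and its proof therefore give a margin of at least $\rho\underline W_T$ within

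$$\frac{\log(\rho\mu/M)}{\log\gamma}\le(J+1)T\tag{2}$$

steps, from every cell with $\underline W_T\ge\mu$. This is the guarantee against which we compare.

## 4 Controllers with Few Modes

Give level $j$ the threshold $\theta_j:=\rho^{J+1-j}M$. Since $\theta_1\le\mu$, every $W\in[\mu,M]$ has a largest threshold not exceeding it, and that threshold is at least $\rho W$.

Let $d_j(x)$ be the least $t\le T$ with $W_t(x)\ge\theta_j$, or $\infty$ if there is none. It is non-decreasing in $j$. If $0<d_j(x)<\infty$, then $l(x)\ge\theta_j>r(x)$. By (1), some control then gives $d_j(x')\le d_j(x)-1$ at every successor $x'$.

Choose penalties $\psi_1,\dots,\psi_J\ge0$, and call $d_j(x)+T\psi_j$ the *score* of $j$ at $x$. A level is *retained* at $x$ if its score is finite and strictly smaller than the score of every higher level.

**Proposition 1.** *If at most $k$ levels are retained at each state, then there is a $k$-mode controller of stretch $1+\max_j\psi_j$.*

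*Proof.* The controller holds a level $j_t$ that is retained at $x_t$. Its mode is the rank of $j_t$ among the levels retained there.

It starts with the highest level $j_0$ of finite score. This level is retained and satisfies $\theta_{j_0}\ge\rho W_T(x_0)$. While $d_{j_t}(x_t)>0$, the controller applies a control that decreases $d_{j_t}$. It then lets $j_{t+1}$ be the highest minimizer of the score at $x_{t+1}$ among the levels $j\ge j_t$. This level is retained at $x_{t+1}$.

The score of the held level is nonnegative, starts at no more than $T(1+\max_j\psi_j)$, and drops by at least one per step. Hence $d_{j_t}(x_t)=0$ at some time $t\le T(1+\max_j\psi_j)$. The held level never decreases, so the margin at that time is at least $\theta_{j_0}$. ∎

Next, we choose penalties for which few levels can be retained, whatever the system.

**Proposition 2.** *Let $h,k,g,a,z$ be positive integers.*

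*(i) If $J<\binom{h+k}{k}$, then $\sigma_k\le h$.*

*(ii) If $J\le gz^a$, then $\sigma_{g(2a+1)}\le1+z/g$.*

*Proof.* We identify the levels with the first $J$ nodes of a forest of binary trees, listed tree by tree in in-order. Let $L(j)$ and $R(j)$ count the left and right turns on the path from the root to $j$.

Fix a state. Let $j<j'$ be retained levels in the same tree, and let $i\in[j,j']$ be their lowest common ancestor. If $i=j$, then $R(j')\ge R(j)+1$. Otherwise $j$ lies in the left subtree of $i$, and

$$L(j)\ge L(i)+1,\qquad R(j')\ge R(i),\qquad d_{j'}-d_j\ge d_i-d_j>T(\psi_j-\psi_i).\tag{3}$$

The last inequality holds because $j$ is retained.

(i) Use one tree, consisting of all nodes with $L\le h-1$ and $R\le k-1$. Its size is

$$\sum_{x<h}\sum_{y<k}\binom{x+y}{x}=\binom{h+k}{k}-1\ge J.$$

Set $\psi_j=L(j)\le h-1$. Then (3) would give $d_{j'}-d_j>T$, which is impossible. Thus $R$ strictly increases along the retained levels, and there are at most $k$ of them. Proposition 1 applies.

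(ii) Use $g$ copies of the tree of all nodes with $L+R\le za$ and $R\le a$. Each copy has at least $\binom{za}{a}\ge z^a$ nodes. Set $\psi_j=(L(j)+R(j))/(ga)\le z/g$. In both of the cases above,

$$\frac{ga}{T}(d_{j'}-d_j)\ge1+R(j)-R(j').$$

Sum this over consecutive retained levels of one tree. That tree retains at most $a+1+ga\,\delta/T$ levels, where $\delta$ is the difference between the largest and smallest $d_j$ among them. These differences add up to at most $T$ over all trees. Hence at most $g(a+1)+ga$ levels are retained, and Proposition 1 applies. ∎

**Remark 1.** These proofs use only recursion (1) and allow several successors. They therefore apply to the abstraction of [1], with $\underline W_T$ in place of $W_T$. The first $T$ undiscounted iterations determine all $d_j$, and the controller stores at most one level and one action per mode in each cell. It finds the next cell by evaluating $f$. The guarantees hold for the concrete system because its trajectories follow abstract transitions and the cell-wise bounds on $l$ and $r$ are sound.

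## 5 Hard Systems

We now reduce lower bounds on $\sigma_k$ to a problem about words over the alphabet of levels. Fix an integer $w\ge1$. The *load* $\lambda_j(p)$ of level $j$ in a word $p$ is the number of letters of $p$ that are at most $j$. Level $j$ is *live* at $p$ if $\lambda_j(p)\le w$.

**Proposition 3.** *Let $N:=\lfloor w\sigma_k\rfloor$. There are costs $c_j(p)\in\{0,1,\dots,\infty\}$, defined for all levels $j$ and all words $p$ of length at most $wJ$, with the following properties.*

- *(C1) $c_1(p)\le\dots\le c_J(p)$.*
- *(C2) For each letter $a$, $c_j(pa)\ge c_j(p)$ for all $j$, and $c_j(pa)\ge c_j(p)+1$ for $j\ge a$.*
- *(C3) The costs of the levels live at $p$ are at most $N$ and take at most $k$ distinct values.*

*Proof.* We build a graph, realize it as a system, and read the costs off a controller.

*Step 1: The graph.* Since $M\rho^{J-1}>\mu$, there is $\tilde\rho\in(0,\rho)$ with $M\tilde\rho^{J-1}>\mu$. Set $\mu_0=0$ and $\mu_j=M\tilde\rho^{J-j}$ for $1\le j\le J$. Then $\mu_j>\mu$ and $\rho\mu_j>\mu_{j-1}$ for every level $j$.

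Every word of length at most $wJ$ is a vertex of weight $M$. The empty word is the target. Two directed routes lead from $pa$ to $p$:

- a *shortcut* of two steps, through a new vertex of weight $\mu_{a-1}$;
- a *detour* of $D$ steps, through new vertices of weight $M$.

Set $T=wD+2wJ$. Choose $\sigma>\sigma_k$ and an odd $D\ge3$ such that $\sigma T/D<N+1$. This is possible because $w\sigma_k<N+1$.

*Step 2: The system.* Number the vertices and place the $i$-th one at $2M\cdot2^i\in\mathbb R$. Let $f(x,u)=x+u$, and let $\mathcal U$ be the set of edge displacements. With $v_0$ denoting the target vertex, define

$$l(x)=\max\bigl\{0,\max_v(\mathrm{weight}(v)-|x-v|)\bigr\},\qquad r(x)=\max\{0,M-|x-v_0|\}.$$

This system satisfies the standing assumptions of [1] on a large enough interval, with $L_f=L_l=L_r=1$.

A nonzero difference of two powers of two determines both powers. So a control applied at a vertex either follows an outgoing edge or leads to a point where $l=0$. A trajectory of positive margin from a vertex is therefore a path to the target, and its margin is the least weight on that path.

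*Step 3: The costs.* Take a $k$-mode controller of stretch $\sigma$. Consider its $k$ runs from $p$, one for each mode. Let $c_j(p)$ be the least number of detours among those runs that reach the target with margin at least $\mu_j$, or $\infty$ if none does. This gives (C1), and at most $k$ finite values occur at $p$.

A run from $pa$ with margin at least $\mu_j$ continues as such a run from $p$. If $j\ge a$, it must begin with the detour. This gives (C2).

Finally, let $j$ be live at $p$. Taking the detour at letters $a\le j$ and the shortcut at all other letters shows that $W_T(p)\ge\mu_j$. The controller started at $p$ thus reaches the target within $\sigma T$ steps with margin at least $\rho\mu_j>\mu_{j-1}$. This margin is a vertex weight, so it is at least $\mu_j$. Hence $c_j(p)\le\sigma T/D<N+1$, which gives (C3). ∎

**Remark 2.** Consider a uniform grid of small cell radius $\varepsilon$ with the Lipschitz-ball transitions of [1]. Along any path used in Step 3, the centers of the abstract successors stay within $(2t+1)\varepsilon$ of $x_t$. Thus $\underline W_T\ge\mu_j-(2T+2)\varepsilon$ at the cells containing $p$ whenever $j$ is live at $p$. The inequalities in Step 1 are strict. Our lower bounds therefore also hold when the controller need only compete with $\underline W_T$ on a fine enough grid.

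## 6 Lower Bounds

We build a word one letter at a time, starting from the empty word. To *push* $a$ is to append it. This adds one to the loads of the levels $j\ge a$ and leaves the lower loads unchanged. Since costs are defined for all words, our choices may depend on the costs seen so far.

Each of our pushes leaves the pushed level live. No letter is then used more than $w$ times, so the length bound $wJ$ is respected. Pushing level 1 exactly $w$ times shows that $N\ge w$.

**Lemma 1.** *Let $0\le m\le w$, and let $I$ be an interval of at least $\binom{N+1}{m}$ levels whose loads are at most $w-m$. There is a fixed sequence of pushes in $I$ during which, at some point, the live levels of $I$ have more than $m$ distinct costs.*

*Proof.* We prove the following by induction on $n\ge m$. Suppose that $|I|=\binom nm$, all loads in $I$ are at most $w-m$, and all costs in $I$ are at least $c$. Then a fixed sequence of pushes in $I$ produces, among the live levels of $I$, either more than $m$ distinct costs or a cost of at least $c+n$. The lemma follows by taking $n=N+1$ and using (C3).

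If $m=0$, no push is needed. If $m=n$, push the single level $n$ times.

Otherwise, split $I$ into a lower interval $I_-$ of size $\binom{n-1}{m}$ and an upper interval $I_+$ of size $\binom{n-1}{m-1}$. Push $\min I_+$, play the sequence for $(m-1,n-1)$ on $I_+$, and then play the sequence for $(m,n-1)$ on $I_-$.

After the first push, the costs in $I_+$ are at least $c+1$ and its loads are at most $w-(m-1)$. So the sequence on $I_+$ either produces a live cost of at least $c+n$, or produces $m$ distinct live costs in $I_+$. In the latter case we are done unless the cost of $\min I$ is one of them. But then all costs in $I_-$ are at least $c+1$, and its loads are unchanged. The sequence on $I_-$ completes the induction. ∎

Taking $w=m=k$ and using (C3), we obtain

$$J<\binom{\lfloor k\sigma_k\rfloor+1}{k}.\tag{4}$$

This bound loses a factor of $k$ in $\sigma_k$, because it divides the deadline among $k$ nested detours. The next lemma lets almost the whole deadline count at each depth of the recursion.

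For a live level $j$, call $b_j:=N-c_j\in[0,N]$ its *budget*. Budgets are non-increasing in $j$ and never grow under pushes. Write $\phi_m(b):=b^m/m!$.

**Lemma 2.** *Let $w\ge k+2$, $v:=w-k$, and $1\le m\le k$. There is a constant $C_m$, depending only on $m$ and $v$, with the following property. Let $a$ be a live level, and let $I$ be an interval of $n$ levels above $a$ whose loads are at most $k-m$. Pushing only in $I$, one can reach a word at which either*

*(a) the live levels $j\ge a$ have more than $m$ distinct budgets, or*

*(b) $\phi_m(b_a)$ has decreased by at least $(v-1)^m n-C_m(N+1)^{m-1}$.*

*Proof.* We stop if (a) ever occurs, so assume that it does not. We use induction on $m$.

For $m=1$, go through $I$ from top to bottom and push each level $v$ times. The pushed level stays live, so its budget equals $b_a$ before and after each push. Thus $b_a$ drops by at least $vn$, and $C_1=0$ works.

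For $m\ge2$, we play in rounds and track a potential.

*Step 1: Chunks and reserves.* Let $P:=(N+1)^{m-2}$. Choose an integer $E\ge1$, depending only on $m$ and $v$, such that

$$v\bigl((v-1)^{m-1}E-C_{m-1}\bigr)\ge(v-1)^m(E+v).\tag{5}$$

Divide $I$ into *chunks* of $(E+v)P$ consecutive levels, ignoring any remainder. The upper $EP$ levels of a chunk form its *working part*. The lower $vP$ levels form its *reserve*, which is divided into $v$ intervals of size $P$. Each round uses the highest unused chunk. The loads of unused chunks therefore never change.

Between rounds we keep at most one reserve from an earlier chunk. We record the number $y\in\{0,\dots,v\}$ of its unused intervals, and a number $\beta\ge0$ that bounds the budgets in these intervals from above. Initially $y=0$, and $\beta$ is irrelevant.

*Step 2: One round.* Let $b$ be the value of $b_a$ at the start of the round, and let $e$ be the lowest level of the new chunk. Push $e$ once. From then on, $b_e\le b-1$.

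If $y>0$, apply Lemma 1 with parameter $m-2$ to the highest unused interval of the kept reserve. Stop as soon as its live levels have at least $m-1$ distinct budgets. All of these budgets are at most $\beta$.

- **Outcome A.** If $y>0$ and $b_e>\beta$ at this point, then $b_a$ and $b_e$ both differ from those $m-1$ budgets. Since (a) fails, $b_a=b_e\le b-1$. Decrease $y$ by one and end the round.

Otherwise, let $\beta'$ be the current value of $b_e$. Then $\beta'\le b-1$, and $\beta'\le\beta$ if $y>0$. Discard the kept reserve. The working part has loads at most $k-(m-1)$, so we may apply the induction hypothesis to it, with $e$ in place of $a$.

- **Outcome B.** The live levels $j\ge e$ come to have at least $m$ distinct budgets. Since (a) fails, $b_a$ is one of them, so $b_a\le\beta'$. Set $y=0$.
- **Outcome C.** Otherwise, we reach
$$\phi_{m-1}(b_e)\le\phi_{m-1}(\beta')-\bigl((v-1)^{m-1}E-C_{m-1}\bigr)P.$$
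Keep the reserve of the current chunk, and set $y=v$ and $\beta=b_e$.

It remains to check that Lemma 1 was applicable. An unused reserve interval gains one unit of load in its own round and one in each of at most $v$ later rounds. Pushes in higher reserve intervals do not affect it. Its loads are thus at most $k-m+1+v\le w-(m-2)$. Its size is $P\ge\binom{N+1}{m-2}$.

*Step 3: The potential.* Between rounds, define

$$\Phi:=\phi_m(b_a)+y\,\phi_{m-1}(\beta)+(v-y)\,\phi_{m-1}(b_a).$$

In outcome A, the new budget $b'$ of $a$ satisfies $0\le b'\le b-1$. The change in $\Phi$ is at most $\phi_m(b')+\phi_{m-1}(b')-\phi_m(b)$. This is nonpositive because $\phi_m$ is convex with derivative $\phi_{m-1}$.

In outcomes B and C, the potential before the round is at least $\phi_m(b)+v\phi_{m-1}(\beta')$. So outcome B does not increase $\Phi$. By (5), outcome C decreases $\Phi$ by at least $(v-1)^m(E+v)P$.

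*Step 4: Counting rounds.* Outcomes A and B each decrease $b_a$ by at least one, so together they occur at most $N$ times. Outcome C therefore occurs at least $n/((E+v)P)-(N+1)$ times. Initially, $\Phi\le\phi_m(b_a)+v(N+1)^{m-1}$. At the end, $\Phi\ge\phi_m(b_a)$. Hence (b) holds with $C_m=(v-1)^m(E+v)+v$. ∎

The last lemma covers stretches close to one.

**Lemma 3.** *Let $g,H$ be positive integers with $3g2^H\le J$ and $k\le gH/8$. Then $\sigma_k\ge1+1/(2g)$.*

*Proof.* See Appendix A. ∎

## 7 Optimal Time and Memory Guarantees

We now combine the bounds, first for a given number of modes.

**Theorem 1.** *For every $k\ge1$, with $h:=\lfloor(k!\,J)^{1/k}\rfloor$,*

$$h/k\le\sigma_k\le h.$$

*In particular, $\sigma_1=J$. Moreover, for every fixed $k$,*

$$\frac{\sigma_k}{(k!\,J)^{1/k}}\longrightarrow1\qquad\text{as }J\to\infty.$$

*Proof.* Since $\binom{h+k}{k}\ge(h+1)^k/k!>J$, Proposition 2(i) gives $\sigma_k\le h$. Since $\binom hk\le h^k/k!\le J$, inequality (4) gives $\lfloor k\sigma_k\rfloor\ge h$.

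For the limit, fix $w\ge k+2$. Apply Lemma 2 at the empty word with $m=k$, $a=1$, and $I=\{2,\dots,J\}$. Alternative (a) contradicts (C3), so

$$\frac{(w\sigma_k)^k}{k!}\ge\phi_k(N)\ge(w-k-1)^k(J-1)-C_k(N+1)^{k-1}.$$

The upper bound gives $N=O(J^{1/k})$, so the last term is $o(J)$. Therefore

$$\liminf_{J\to\infty}\frac{\sigma_k}{(k!\,J)^{1/k}}\ge\frac{w-k-1}{w}.$$

Letting $w\to\infty$ completes the proof. ∎

Thus no other value function, and no sharper analysis, can reduce the factor $J+1$ in (2) below $J$ while the policy remains static. We next fix the stretch and ask for the number of modes.

**Theorem 2.** *For $\eta>0$, let $K(\eta)$ be the least $k$ with $\sigma_k\le1+\eta$. For every $\eta>0$ and $J\ge1$,*

$$\frac1{128}\cdot\frac{\log(1+\eta J)}{\log(1+\eta)}\le K(\eta)\le36\cdot\frac{\log(1+\eta J)}{\log(1+\eta)}.$$

*Proof.* See Appendix B. ∎

**Remark 3.** Lemmas 1 and 3 each use one fixed word, so their graphs need only the prefixes of that word. Such a graph can be realized with two controls. In units of $2M$, place the prefixes at consecutive multiples of $2D$, longest first. Place the shortcut vertices at the odd multiples of $D$ between them, and the detour vertices at the remaining even integers between them. Take $\mathcal U=\{2,D\}$. Since $D\ge3$ is odd, the only moves between vertices are the edges. Hence all our lower bounds, except for the limit in Theorem 1, hold for a scalar integrator with two speeds.

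## 8 Conclusion

We determined the worst-case cost in time of keeping a near-optimal reach-avoid margin from all states whose $T$-step margin is at least $\mu$. The discounted policy of [1] is optimal among static policies up to one additional deadline. One bit of memory reduces the factor $J$ to about $\sqrt{2J}$, and $\Theta(\log J)$ modes are necessary and sufficient for a factor of two as $J$ grows.

Our results concern deterministic controllers and count internal modes, rather than the size of the feedback table. The lower bounds use large systems and deadlines that are long compared with $J$. We leave open the trade-off for short deadlines, and the exact constant when $k$ grows with $J$.

## Appendix A: Proof of Lemma 3

Let $w=gH$ and $Z=g2^H$. We exhibit a live level whose cost is at least $w+H/2$.

*Step 1: The word.* We play stages $x=3Z,3Z-1,\dots,1$, in this order. In stage $x$, for each $i\in\{1,\dots,H\}$ such that $a=x-g2^i$ is a nonnegative multiple of $2^i$, we push $a+1$.

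By the end of stage $x$, a level $j\le x$ has received load only from pairs $(i,a)$ with $j-g2^i\le a<j$. There are at most $g$ such pairs for each $i$, so all levels $j\le x$ are live. If $Z<j\le2Z$, then $\lambda_j=w$ at the end of stage $j$.

*Step 2: Blocks.* For each $i$, partition the levels in $(Z,2Z]$ into blocks $B=(a-2^i,a]$. The *window* of $B$ consists of the $g|B|/2$ stages $x$ with

$$a+g2^{i-1}<x\le a+g2^i.$$

The first stage played in this window pushes $a+1$. The $H$ blocks containing a given level $j$ have disjoint windows, because their right endpoints are non-decreasing in $i$. All these windows are played before stage $j$.

Say that $B$ *collapses* if, at the end of some stage of its window, all its levels have the same cost as $a+1$.

*Step 3: Collapses raise costs.* By (C2), $c_j-\lambda_j$ is nonnegative and never decreases. Suppose that a block $B\ni j$ collapses. Just before its push at $a+1$, we have $c_{a+1}\ge c_j$. That push raises $c_{a+1}$ without raising $\lambda_j$. Every later push that raises $\lambda_j$ also raises $c_{a+1}$.

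Hence $c_j-\lambda_j$ grows by at least one during the window of $B$. At the end of stage $j$, the cost $c_j$ is therefore at least $w$ plus the number of collapsing blocks that contain $j$.

*Step 4: Many blocks collapse.* If $B$ does not collapse, then at the end of each stage of its window it contains a level $j$ with $c_j<c_{j+1}$, where both levels are live. By (C3), there are fewer than $k$ such levels at any time. Distinct blocks whose windows share a stage are disjoint, and all windows lie in $(Z,3Z]$. Thus

$$\sum_{B\text{ not collapsing}}\frac{g|B|}{2}\le2Zk.$$

By averaging, some $j\in(Z,2Z]$ lies in at most $4k/g\le H/2$ blocks that do not collapse. Step 3 gives $N\ge w+H/2$, and so $\sigma_k\ge N/w\ge1+1/(2g)$. ∎

## Appendix B: Proof of Theorem 2

Write $Q=\log(1+\eta J)/\log(1+\eta)$ and $K=K(\eta)$. Bernoulli's inequality gives $1\le Q\le J$. Proposition 2(i) with $h=1$ gives $K\le J$.

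*The case $\eta J<2$.* Here $Q\ge\log(1+\eta J)/\eta\ge J/2$, so $K\le2Q$. If $\eta K<1$, then $\lfloor K\sigma_K\rfloor\le K$, and (4) gives $J\le K$. Otherwise $K\ge1/\eta>J/2$. In both cases, $K\ge Q/2$.

From now on, assume that $\eta J\ge2$.

*Upper bound.* If $\eta\ge2$, let $g=1$ and $z=\lfloor\eta\rfloor$. If $\eta<2$, let $g=\lceil2/\eta\rceil$ and $z=2$. In both cases, let $a=\lceil\log(1+\eta J)/\log z\rceil$. Then $gz^a\ge J$ and $z/g\le\eta$, so Proposition 2(ii) gives $K\le3ga$.

For $\eta\ge2$, we have $z^2\ge1+\eta$, so $a\le2Q+1\le3Q$ and $K\le9Q$. For $\eta<2$, we have $g\le4/\eta\le4/\log(1+\eta)$ and $a\le3\log(1+\eta J)$, so $K\le36Q$.

*Lower bound for $\eta\ge1/4$.* By (4) and the bound $\binom nK\le(en/K)^K$,

$$\log J\le K\log\bigl(e(2+\eta)\bigr)\le9K\log(1+\eta).$$

Hence $Q\le1+\log J/\log(1+\eta)\le10K$.

*Lower bound for $\eta<1/4$.* Let $g=\lfloor1/(4\eta)\rfloor\ge1/(8\eta)$ and $H=\lfloor\log_2(\eta J)\rfloor\ge1$. Then $3g2^H\le J$ and $1/(2g)>\eta$. Lemma 3 therefore forces $K>gH/8\ge H/(64\eta)$.

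Finally, $1+\eta J\le1+2^{H+1}\le5^H$ and $\log(1+\eta)\ge7\eta/8$. These give $Q\le2H/\eta$, and so $K\ge Q/128$. ∎
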